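\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Conditions for Preserving the Commutation and Anticommutation Relations of $n$-Level Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James determined when a bilinear quantum stochastic differential equation (QSDE) with constant real coefficients, driven by finitely many field quadratures and started at the generators of $SU(n)$, preserves their commutation and anticommutation relations. This paper gives a short proof of their theorem, for every $n\ge2$. Both directions come from one finite-dimensional linear differential equation and the Leibniz rule for matrices. Nothing about the anomaly coefficients $d_{ijk}$ is used beyond their definition and symmetry. The argument also shows that preservation is equivalent to physical realizability of the state equation.
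\end{abstract}

\section{Introduction}\label{sec:intro}

A state space model proposed in coherent quantum control can describe a physical device only if its variables keep their algebraic relations as time passes. For linear systems this requirement was analyzed in \cite{JNP}. The variables of an $n$-level system obey a bilinear QSDE, and the relations to be kept are those of the generalized Gell-Mann matrices. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James treated $n=2$ in \cite{two} and physical realizability for general $n$ in \cite{multi}. They then found necessary and sufficient conditions for preservation for all $n$ \cite[Theorem~3]{source}; see also the journal paper \cite{siam}. The proof in \cite{source} expands the commutator and the anticommutator separately. This produces nine matrix conditions, which are solved and checked against one another by means of quadratic identities among the structure constants $f_{ijk}$ and $d_{ijk}$. The purpose of the present paper is to prove the same theorem without those calculations.

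The approach is to read the coefficients of the QSDE as linear maps on $n\times n$ matrices, and never to split the product into two parts. The failure of the product rule at time $t$ satisfies a linear ordinary differential equation (ODE) with zero initial value, so it vanishes exactly when the forcing term does. This says that each noise coefficient is a derivation, and that the drift is a derivation plus an explicit map. Derivations are commutators, and the conditions of \cite{source} can then be read off. The steps are equivalences, so the converse needs no separate verification.

The ideas behind this come from quantum probability. The conditions in Lemma~\ref{le:structure} are the structure equations of Hudson and Evans \cite{Hudson,EH}. Solving them by a particular solution plus a derivation is Hudson's cohomological point of view \cite{Hudson}, and the particular solution is Lindblad's generator \cite{Lindblad}; compare \cite[Lemmas~2.2 and~2.5]{BW}. The defect form used below is also classical \cite[Section~28]{Par}. In the general theory, sufficiency of the structure equations is proved by a second Picard iteration \cite{Evans}, or by a higher-order It\^o product formula with growth estimates \cite{BW}. Here uniqueness for an ODE takes the place of these arguments, and the same ODE gives necessity. Closest in the control literature is \cite{GZP}, where constant changes of coordinates preserving the relations are identified with automorphisms of the matrix algebra. The contribution of this paper is the resulting direct proof of the theorem of \cite{source}. It uses no lemma of \cite{source}, and no theorem on multiplicativity of flows, unitarity of solutions or the form of generators. From stochastic calculus it takes only the solvability of linear QSDEs and the It\^o formula.

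Section~\ref{sec:algebra} contains the matrix algebra that is needed, and Section~\ref{sec:systems} describes the model. The theorem and its consequences are proved in Section~\ref{sec:main}. Section~\ref{sec:concl} concludes.

\section{The Algebra of $SU(n)$}\label{sec:algebra}

Let $n\ge2$ and $s=n^2-1$, and let $M_n$ be the algebra of complex $n\times n$ matrices. The generalized Gell-Mann matrices $\lambda_1,\dots,\lambda_s$ are Hermitian and traceless, satisfy $\Tr(\lambda_i\lambda_j)=2\delta_{ij}$, and together with $I$ form a basis of $M_n$. The structure constants are defined by
\begin{equation}\label{eq:product}
\lambda_i\lambda_j=\frac2n\delta_{ij}I+\sum_{k=1}^s(\ii f_{ijk}+d_{ijk})\lambda_k ,
\end{equation}
where $f$ is real and totally antisymmetric, and $d$ is real and totally symmetric. As in \cite{source}, put
\[
\Theta^-(\beta)_{ij}=\sum_k f_{ijk}\beta_k,\qquad
\Theta^+(\beta)_{ij}=\sum_k d_{ijk}\beta_k,\qquad
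(F_i)_{jk}=f_{ijk}.
\]
For $\beta,\gamma\in\C^s$, antisymmetry of $f$ gives $\Theta^-(\beta)^T=-\Theta^-(\beta)$ and $\Theta^-(\beta)\gamma=-\Theta^-(\gamma)\beta$.

Write $\lambda$ for the column with entries $\lambda_i$, and identify a scalar with that multiple of $I$. A linear map $\Phi$ on $M_n$, such as a bracket with a fixed matrix, acts on columns entry by entry. Thus $\Phi(B\lambda)=B\Phi(\lambda)$ for $B\in\C^{s\times s}$. Every traceless matrix has the form
\[
K(\beta)=-\tfrac{\ii}{2}\beta^T\lambda,\qquad \beta\in\C^s,
\]
and \eqref{eq:product} says that
\begin{equation}\label{eq:dictionary}
[K(\beta),\lambda]=\Theta^-(\beta)\lambda,\qquad
\ii\{K(\beta),\lambda\}=\tfrac2n\beta+\Theta^+(\beta)\lambda .
\end{equation}
For a linear map $\Phi:M_n\to M_n$, set
\[
\partial\Phi(X,Y)=\Phi(XY)-\Phi(X)Y-X\Phi(Y).
\]
The map $\Phi$ is a \emph{derivation} if $\partial\Phi=0$. Every commutator map $[K,\cdot\,]$ is one. The next lemma collects three textbook facts, with their proofs.

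\begin{lemma}\label{le:algebra}\leavevmode
\begin{enumerate}
\item[(i)] Every derivation of $M_n$ equals $[K(g),\cdot\,]$ for some $g\in\C^s$.
\item[(ii)] If $G=\Theta^-(g)$, then
\begin{equation}\label{eq:recover}
g=-\frac1n\big(\Tr(F_1G),\dots,\Tr(F_sG)\big)^T .
\end{equation}
In particular, $\Theta^-$ is injective, and $g$ is real when $G$ is real.
\item[(iii)] $\Theta^-(\Theta^-(\beta)\gamma)=[\Theta^-(\beta),\Theta^-(\gamma)]$ for all $\beta,\gamma\in\C^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given a derivation $\Phi$, fix a unit vector $u\in\C^n$ and define $K\in M_n$ by $Kv=\Phi(vu^\dagger)u$. Then $KXv=\Phi(X\,vu^\dagger)u=\Phi(X)v+XKv$, so $\Phi=[K,\cdot\,]$. Subtracting a multiple of $I$ makes $K$ traceless.

(ii) The map $X\mapsto PXQ$ on $M_n$ has trace $\Tr P\,\Tr Q$. Hence $X\mapsto[P,[Q,X]]$ has trace $2n\Tr(PQ)$ when $P$ and $Q$ are traceless. For $P=-\frac{\ii}{2}\lambda_i$ and $Q=K(g)$ this number is $-ng_i$. By \eqref{eq:dictionary}, the same map sends $I$ to $0$ and $\lambda$ to $GF_i\lambda$, so its trace is also $\Tr(F_iG)$.

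(iii) Let $B=\Theta^-(\beta)$. The derivation $[K(\beta),\cdot\,]$ sends $\lambda$ to $B\lambda$, and so sends $K(\gamma)$ to $K(B^T\gamma)=-K(B\gamma)$. Applying it to $[K(\gamma),\lambda]=\Theta^-(\gamma)\lambda$ gives $-\Theta^-(B\gamma)\lambda+B\Theta^-(\gamma)\lambda=\Theta^-(\gamma)B\lambda$.
\end{proof}

\section{Open $n$-Level Quantum Systems and Physical Realizability}\label{sec:systems}

The model is the QSDE
\begin{equation}\label{eq:qsde}
dx=(A_0+Ax)\,dt+\sum_{k=1}^{n_w}\big(B_{1k}x\,dW_{1k}+B_{2k}x\,dW_{2k}\big),\qquad x(0)=\lambda,
\end{equation}
with $A_0\in\R^s$ and $A,B_{1k},B_{2k}\in\R^{s\times s}$. The noises $W_{1k}=\mathsf a_k+\mathsf a_k^\dagger$ and $W_{2k}=\ii(\mathsf a_k^\dagger-\mathsf a_k)$ are built from the annihilation and creation processes on the Boson Fock space over $L^2([0,\infty);\C^{n_w})$. Let $J$ be the set of the $2n_w$ labels $1k,2k$. Put $J_0=J\cup\{0\}$ and $dW_0=dt$. The It\^o table is $dW_p\,dW_q=\Omega_{pq}\,dt$ for $p,q\in J$, where $\Omega$ is block diagonal, with the block
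\begin{equation}\label{eq:block}
\begin{pmatrix}1&\ii\\-\ii&1\end{pmatrix}
\end{equation}
on each pair of labels $1k,2k$.

Operators act on the dense span $\mathcal E$ of the vectors $u\otimes e(\varphi)$. Here $u\in\C^n$, and $e(\varphi)$ is the exponential vector of a continuous, compactly supported function $\varphi:[0,\infty)\to\C^{n_w}$. Inner products are linear in the second argument. Two basic facts of quantum stochastic calculus are used \cite{HP}, \cite[Sections~25 and~26]{Par}.

First, a linear QSDE with constant matrix coefficients, such as \eqref{eq:qsde}, has a unique adapted solution that is strongly continuous on $\mathcal E$. This needs no condition on the coefficients.

Second, suppose that $dM=\sum_{p\in J_0}M_p\,dW_p$ and $dN=\sum_{p\in J_0}N_p\,dW_p$, with all processes adapted and strongly continuous on $\mathcal E$. For $\xi=u\otimes e(\varphi)$ and $\eta=v\otimes e(\psi)$, the It\^o formula reads
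\begin{equation}\label{eq:ito}
\frac{d}{dt}\langle M\xi,N\eta\rangle
=\sum_{p\in J_0}w_p\big(\langle M_p\xi,N\eta\rangle+\langle M\xi,N_p\eta\rangle\big)
+\sum_{p,q\in J}\Omega_{pq}\langle M_p\xi,N_q\eta\rangle ,
\end{equation}
where $w_0=1$, $w_{1k}=\overline{\varphi_k}+\psi_k$ and $w_{2k}=\ii(\overline{\varphi_k}-\psi_k)$.

By \eqref{eq:ito} with $M=I$ or $N=I$, the numbers $y_i=\langle\xi,x_i\eta\rangle-\langle x_i\xi,\eta\rangle$ satisfy $\dot y=(A+\sum_{p\in J}w_pB_p)y$ and $y(0)=0$. So each $x_i(t)$ is symmetric. As usual, the product $x_ix_j$ is then understood as the form $\langle x_i\xi,x_j\eta\rangle$ on $\mathcal E$.

\begin{definition}
System \eqref{eq:qsde} \emph{preserves the commutation and anticommutation relations} if, for all $t\ge0$,
\begin{equation}\label{eq:relations}
[x(t),x(t)^T]=2\ii\,\Theta^-(x(t)),\qquad
\{x(t),x(t)^T\}=\tfrac4nI+2\,\Theta^+(x(t)).
\end{equation}
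The left sides are the arrays with entries $[x_i,x_j]$ and $\{x_i,x_j\}$. Equivalently, \eqref{eq:product} holds with $x(t)$ in place of $\lambda$.
\end{definition}

Nothing is lost by using forms. If \eqref{eq:relations} holds, $\xi\in\mathcal E$ is a unit vector and $r^2=\sum_i\|x_i\xi\|^2$, then the diagonal entries give $r^2\le 2s/n+cr$ with $c$ independent of $\xi$. The $x_i(t)$ are therefore bounded, and \eqref{eq:relations} holds between bounded operators.

\begin{definition}[\cite{multi,source}]\label{def:pr}
The state equation \eqref{eq:qsde} is \emph{physically realizable} if there are traceless matrices $H=H^\dagger$ and $L_1,\dots,L_{n_w}$ in $M_n$ such that
\begin{gather*}
B_{1k}\lambda=\tfrac12[\lambda,L_k-L_k^\dagger],\qquad
B_{2k}\lambda=-\tfrac{\ii}{2}[\lambda,L_k+L_k^\dagger],\\
A_0+A\lambda=-\ii[\lambda,H]+\tfrac12\sum_k\big(L_k^\dagger[\lambda,L_k]+[L_k^\dagger,\lambda]L_k\big).
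\end{gather*}
\end{definition}

The output equation in \cite{source} has no effect on \eqref{eq:relations} and is omitted.

\section{Preservation of Commutation and Anticommutation Relations}\label{sec:main}

Define linear maps $\theta_p:M_n\to M_n$ for $p\in J_0$, and an operator-valued linear map $j_t$ on $M_n$, by
\[
\theta_p(I)=0,\qquad \theta_0(\lambda)=A_0+A\lambda,\qquad \theta_p(\lambda)=B_p\lambda\ \ (p\in J),\qquad
j_t(I)=I,\qquad j_t(\lambda)=x(t).
\]
Then \eqref{eq:qsde} becomes $dj_t(X)=\sum_{p\in J_0}j_t(\theta_pX)\,dW_p$ with $j_0(X)=X$. Since the coefficients are real, $\theta_p(X^\dagger)=\theta_p(X)^\dagger$. Put
\[
\Gamma(X,Y)=\sum_{p,q\in J}\Omega_{pq}\,\theta_p(X)\,\theta_q(Y).
\]

\begin{lemma}\label{le:structure}
System \eqref{eq:qsde} preserves the commutation and anticommutation relations if and only if
\begin{equation}\label{eq:structure}
\partial\theta_p=0\quad(p\in J)\qquad\text{and}\qquad \partial\theta_0=\Gamma .
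\end{equation}
\end{lemma}

\begin{proof}
For $\xi=u\otimes e(\varphi)$ and $\eta=v\otimes e(\psi)$, consider the bilinear form on $M_n$
\[
z_t(X,Y)=\langle j_t(X^\dagger)\xi,\,j_t(Y)\eta\rangle-\langle\xi,\,j_t(XY)\eta\rangle .
\]
It vanishes when $t=0$, and also when $X$ or $Y$ is $I$. Taking $X=\lambda_i$ and $Y=\lambda_j$ shows that preservation means $z_t=0$ for all $t,\xi,\eta$. Applying \eqref{eq:ito} to both terms gives
\begin{equation}\label{eq:ode}
\begin{split}
\dot z_t(X,Y)={}&\sum_{p\in J_0}w_p(t)\big(z_t(\theta_pX,Y)+z_t(X,\theta_pY)\big)
+\sum_{p,q\in J}\Omega_{pq}\,z_t(\theta_pX,\theta_qY)\\
&-\langle\xi,\,j_t(R_t(X,Y))\eta\rangle ,
\end{split}
\end{equation}
where
\[
R_t=(\partial\theta_0-\Gamma)+\sum_{p\in J}w_p(t)\,\partial\theta_p .
\]

If \eqref{eq:structure} holds, then $R_t=0$. Thus \eqref{eq:ode} is a homogeneous linear ODE with continuous coefficients in the finite-dimensional space of bilinear forms on $M_n$, and $z_0=0$ forces $z_t=0$.

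If $z$ vanishes identically, then \eqref{eq:ode} at $t=0$ gives $\langle u,R_0(X,Y)v\rangle\exp\langle\varphi,\psi\rangle=0$ for all $u,v$, so $R_0=0$. The numbers $w_p(0)$, $p\in J$, take arbitrary complex values as $\varphi(0)$ and $\psi(0)$ vary. This yields \eqref{eq:structure}.
\end{proof}

\begin{theorem}[{\cite[Theorem~3]{source}}]\label{th:main}
System \eqref{eq:qsde} satisfies \eqref{eq:relations} for all $t\ge0$ if and only if there are vectors $a,b_{1k},b_{2k}\in\R^s$ such that
\begin{subequations}\label{eq:cond}
\begin{gather}
B_{1k}=\Theta^-(b_{1k}),\qquad B_{2k}=\Theta^-(b_{2k}),\qquad k=1,\dots,n_w,\label{eq:condB}\\
\sum_{k=1}^{n_w}\big(B_{1k}B_{2k}^T-B_{2k}B_{1k}^T\big)=\frac n2\,\Theta^-(A_0),\label{eq:condA0}\\
A=\Theta^-(a)-\frac12\sum_{k=1}^{n_w}\big(B_{1k}B_{1k}^T+B_{2k}B_{2k}^T\big)
+\frac12\sum_{k=1}^{n_w}\big(B_{2k}\Theta^+(b_{1k})-B_{1k}\Theta^+(b_{2k})\big).\label{eq:condA}
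\end{gather}
\end{subequations}
These vectors are unique, and each is recovered from its image under $\Theta^-$ by \eqref{eq:recover}.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:structure}, it suffices to show that \eqref{eq:structure} is equivalent to \eqref{eq:cond}. Complex vectors may be allowed in \eqref{eq:cond}: Lemma~\ref{le:algebra}(ii) shows, first for the $b_p$ and then for $a$, that they are real, unique and given by \eqref{eq:recover}.

By Lemma~\ref{le:algebra}(i) and \eqref{eq:dictionary}, the equations $\partial\theta_p=0$, $p\in J$, are equivalent to \eqref{eq:condB}. Assume them from now on, so that $\theta_p=[K_p,\cdot\,]$ with $K_p=K(b_p)$. Define
\begin{equation}\label{eq:D}
\mathcal D(X)=\frac12\sum_{p,q\in J}\Omega_{pq}\big(K_p\,\theta_q(X)-\theta_p(X)\,K_q\big).
\end{equation}
By the Leibniz rule, $\partial$ takes the map $X\mapsto K_p\theta_q(X)$ to $[K_p,X]\theta_q(Y)$, and the map $X\mapsto-\theta_p(X)K_q$ to $\theta_p(X)[K_q,Y]$. Both expressions equal $\theta_p(X)\theta_q(Y)$, so $\partial\mathcal D=\Gamma$. The remaining equation $\partial\theta_0=\Gamma$ therefore says that $\theta_0-\mathcal D$ is a derivation. This map annihilates $I$. Hence, by Lemma~\ref{le:algebra}(i) and \eqref{eq:dictionary} again, it is a derivation exactly when
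\begin{equation}\label{eq:drift}
A_0+A\lambda=\Theta^-(a)\lambda+\mathcal D(\lambda)\qquad\text{for some }a .
\end{equation}

To evaluate $\mathcal D(\lambda)$, insert \eqref{eq:block} in \eqref{eq:D} and use \eqref{eq:dictionary}. With the index $k$ suppressed, the $k$th block contributes
\begin{align*}
&\tfrac12\big([K_1,B_1\lambda]+[K_2,B_2\lambda]\big)+\tfrac{\ii}{2}\big(\{K_1,B_2\lambda\}-\{K_2,B_1\lambda\}\big)\\
&\qquad=\tfrac12\big(B_1^2+B_2^2+B_2\Theta^+(b_1)-B_1\Theta^+(b_2)\big)\lambda+\tfrac1n\big(B_2b_1-B_1b_2\big).
\end{align*}
Since $B_p^T=-B_p$, equality of the coefficients of $\lambda$ in \eqref{eq:drift} is \eqref{eq:condA}. Since $B_1b_2=-B_2b_1$, equality of the coefficients of $I$ is
\[
\frac n2A_0=\sum_kB_{2k}b_{1k}.
\]
By Lemma~\ref{le:algebra}(iii), the injective map $\Theta^-$ turns this into $\frac n2\Theta^-(A_0)=\sum_k[B_{2k},B_{1k}]$, which is \eqref{eq:condA0}.
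\end{proof}

The same formulas give \cite[Theorem~4]{source} together with its converse.

\begin{theorem}\label{th:pr}
The state equation \eqref{eq:qsde} is physically realizable if and only if it satisfies the conditions of Theorem~\ref{th:main}.
\end{theorem}

\begin{proof}
The formulas $\ii H=K(a)$ and $L_k=-K(b_{1k})-\ii K(b_{2k})$ give a bijection between families of real vectors $a,b_p$ and families of traceless matrices $H=H^\dagger,L_k$. Here $L_k^\dagger=K(b_{1k})-\ii K(b_{2k})$, so the first line of Definition~\ref{def:pr} becomes \eqref{eq:condB}. The block \eqref{eq:block} factors as $(1,-\ii)^T(1,\ii)$, and so \eqref{eq:D} becomes
\[
\mathcal D(X)=\tfrac12\sum_k\big(L_k^\dagger[X,L_k]+[L_k^\dagger,X]L_k\big).
\]
The second line of Definition~\ref{def:pr} is then \eqref{eq:drift}.
\end{proof}

One more standard fact explains why the anticommutator imposes no further condition: every Lie algebra derivation of $\mathfrak{sl}_n(\C)$ is inner \cite[Section~5.3]{Hum}. This fact was not used above.

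\begin{corollary}
If system \eqref{eq:qsde} satisfies the commutation relations in \eqref{eq:relations} for all $t\ge0$, then it also satisfies the anticommutation relations for all $t\ge0$.
\end{corollary}

\begin{proof}
The hypothesis says that $z_t(X,Y)$ is symmetric in $X$ and $Y$. By \eqref{eq:ode} at $t=0$, so are $\partial\theta_p$, $p\in J$, and $\partial\theta_0-\Gamma$. Now suppose that $\Phi(I)=0$ and $\partial\Phi$ is symmetric. Then $\Phi([X,Y])=[\Phi(X),Y]+[X,\Phi(Y)]$, so $\Phi$ restricts to a Lie algebra derivation of $\mathfrak{sl}_n(\C)=[M_n,M_n]$. Hence $\Phi$ is a commutator map and $\partial\Phi=0$. Applying this first to each $\theta_p$, $p\in J$, and then to $\theta_0-\mathcal D$ gives \eqref{eq:structure}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The preservation theorem of \cite{source} for system \eqref{eq:qsde} has been derived from the ODE \eqref{eq:ode} and the identity $\partial\mathcal D=\Gamma$. Condition \eqref{eq:condB} states that the noise coefficients are derivations. Conditions \eqref{eq:condA0} and \eqref{eq:condA} are the scalar and traceless parts of the single equation \eqref{eq:drift}. The anomaly coefficients enter these conditions only when an anticommutator in that equation is written in the Gell-Mann basis, which is why no quadratic identities for them are needed.

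\end{document}
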